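# The Communication Cost of Safe Multi-Agent RL with General Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much networked agents must communicate to learn a globally near-optimal policy when each agent has its own safety constraint. Let $\xi$ be the Slater margin, $\epsilon$ the accuracy, and $V(r)$ the largest number of agents within $r$ hops. Consider trees, planar networks, or any subgraph-closed class with polynomial separators, all of bounded degree. For $\epsilon$ polynomially smaller than $\xi$, the optimal number of one-bit communication rounds is

$$V\big(\Theta(\xi^{-1}\log(1/\epsilon))\big)^{\Theta(1)},$$

up to factors polynomial in $1/\epsilon$ and in the logarithm of the network size. On trees this is $(1/\epsilon)^{\Theta(1/\xi)}$, whereas one averaged constraint costs $(1/\epsilon)^{O(1)}$ on the same hard networks. Polynomial communication is possible exactly on classes of polynomial growth. The lower bound covers all adaptive protocols, even with known dynamics, weak coupling and local spaces of constant size. Under the Exponential Time Hypothesis, centralized planning on trees requires time $\exp((1/\epsilon)^{\Omega(1/\xi)})$. The proofs embed a sum-check protocol in the safety constraints.

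## 1 Introduction

Cooperative multi-agent reinforcement learning (MARL) is practical on a large network only if training can run over the network's own links. Without constraints, the decay of influence with distance makes this plausible [2, 3]. Safety adds a requirement of a different kind. An average objective can write off a small set of agents, but a constraint attached to every agent cannot.

Ying, Zhang, Ding, Koppel and Lavaei [1] formulated this problem with *general utilities*, that is, functions of each agent's local occupancy measure. They keep the individual constraints instead of relaxing them to an average. Their primal-dual method reaches a stationary point, up to an error exponentially small in the communication radius. They close by asking for scalable safe algorithms with adaptive communication.

A stationary point need not be near-optimal, so the underlying question remains: **how much communication does it take to find a policy that is safe for every agent and nearly optimal?** In single-agent learning, the Slater margin $\xi$ costs a polynomial factor [7, 8]. We show that in a network it sets a length scale, the *safety radius*

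$$R=\xi^{-1}\log(1/\epsilon),$$

and that the cost is governed by the number of agents within this radius. Earlier work is discussed in Appendix A. The contributions are as follows.

- We prove that every distributed learner needs $V(\Omega(R))^{\Omega(1)}/\mathrm{poly}(R)$ rounds, however it adapts its messages and samples. The same construction gives a computational lower bound on binary trees that is doubly exponential in $R$.

- We give a block primal-dual method that matches the communication bound up to the constants in the radius and exponent. Its output satisfies every constraint exactly and is $\epsilon$-optimal among all centralized policies. It uses $O(\xi^{-2}\epsilon^{-2}\log(n/\epsilon))$ samples.

- We deduce that safe MARL has polynomial communication cost exactly on classes of polynomial growth. On trees, individual constraints can cost exponentially more than an averaged constraint.

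## 2 Problem formulation

There are $n\ge2$ agents on a graph $\mathcal G$ with distance $d$ and balls $\mathcal N_i^r$. The graph belongs to a class $\mathcal C$ that is closed under subgraphs and has maximum degree at most $\Delta$, where $\Delta\ge3$. Put

$$V(r)=\max_{\mathcal G\in\mathcal C}\max_i|\mathcal N_i^r|.$$

**Space and transition decomposition.** Agent $i$ has a state-action pair $x_i=(s_i,a_i)\in\mathcal X_i$, with $|\mathcal X_i|\le X$. The initial state has law $\rho$. Given $x$, the next local states are independent with laws $P_i(\cdot\mid x_{\mathcal N_i^1})$.

**Localized objective and constraint.** A policy may be centralized, randomized and history dependent. For a discount $\gamma\in(0,1)$, its normalized local occupancy measures are

$$\lambda_i^\pi(x_i)=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathbb P^\pi(x_i^k=x_i).$$

The problem is

$$F^\star=\max_\pi\ F(\pi):=\frac1n\sum_i f_i(\lambda_i^\pi)\quad\text{s.t.}\quad g_i(\lambda_i^\pi)\ge0\ \text{ for all } i.\tag{1}$$

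**Assumption 2.1 (Utilities).** For $\diamondsuit\in\{f,g\}$, we have $\diamondsuit_i(\lambda)=\min_{r\in\mathcal R_{\diamondsuit_i}}\langle r,\lambda\rangle$, where $\mathcal R_{\diamondsuit_i}\subseteq[-1,1]^{\mathcal X_i}$ is compact and convex.

After scaling, this covers all concave Lipschitz utilities. The vectors $r$ play the role of the shadow rewards in [1].

**Assumption 2.2 (Slater margin).** Some policy $\pi^0$ has $g_i(\lambda_i^{\pi^0})\ge\xi$ for all $i$.

**Observation and communication.** The graph, local spaces and numerical parameters are public, and the agents share random coins. Agent $i$ knows $f_i,g_i$ and observes $s_i$. In one *round* it may:

- compute without limit;
- draw one sample from its own kernel $P_i$, at any argument;
- send at most one bit to each neighbor;
- request a reset of the system, or one step with an action of its choice.

A reset or step takes place when all agents request it. An *$N$-round learner*, $N\ge1$, trains for $N$ rounds and then deploys a policy $\hat\pi$ that may use $N$ rounds of messages per time step. It is *$\epsilon$-accurate* if, on every instance, with probability at least $2/3$ over training, $\hat\pi$ is feasible for (1) and $F(\hat\pi)\ge F^\star-\epsilon$.

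Throughout, $c$ is a small positive constant and $C$ a large one. These and all implicit constants depend only on $\gamma,\Delta,X$ and the parameters $\omega,\chi,p$ introduced below.

## 3 Block primal-dual method

### 3.1 Spatial correlation decay and block policies

We use the decay condition of [1].

**Assumption 3.1.** Let $M_{ij}$ be the largest $\ell_1$ change of $P_i(\cdot\mid x)$ when only $x_j$ changes. For some $\omega>0$,

$$\max_i\sum_j e^{\omega d(i,j)}M_{ij}\le\chi<2/\gamma.$$

Suppose each agent has an estimate $\hat P_i(\cdot\mid x_{\mathcal N_i^1})$ with total variation error at most $\epsilon_0$ at every argument. The corresponding matrix satisfies $\hat M_{ij}\le M_{ij}+4\epsilon_0\mathbb 1\{d(i,j)\le1\}$. The weighted row norm in Assumption 3.1 is submultiplicative. Hence, for $\epsilon_0\le c$, the matrix $K=\sum_{k\ge0}(\gamma\hat M/2)^k$ satisfies

$$\max_i\sum_jK_{ij}e^{\omega d(i,j)}\le\Gamma:=\frac4{2-\gamma\chi}.\tag{2}$$

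Let $\Pi$ be a partition of the agents, and let $\partial\Pi$ be the set of agents with a neighbor in another block. For $B\in\Pi$, let $\hat P^B$ be the product of the $\hat P_i$, $i\in B$, with all coordinates outside $B$ frozen at fixed values. Given rewards $w_i:\mathcal X_i\to\mathbb R$, define

$$W_B(s_B)=\max_{a_B}\Big[(1-\gamma)\sum_{i\in B}w_i(x_i)+\gamma(\hat P^BW_B)(x_B)\Big].\tag{3}$$

In the *block policy* $\sigma(\Pi,w)$, every block plays a maximizer of (3).

**Lemma 3.2.** For any policies $(\pi_B)_{B\in\Pi}$ of the whole system,

$$\sum_i\langle w_i,\lambda_i^{\sigma(\Pi,w)}\rangle\ge\sum_{B\in\Pi}\sum_{i\in B}\langle w_i,\lambda_i^{\pi_B}\rangle-4\sum_{i,j}\|w_i\|_\infty K_{ij}\big(\epsilon_0+\mathbb 1\{j\in\partial\Pi\}\big).$$

### 3.2 Partitions adapted to the safety margin

**Assumption 3.3 (Polynomial separators).** For every $\mathcal G\in\mathcal C$ and $\eta\in(0,1/2]$, one can delete at most an $\eta$ fraction of the vertices so that all components have size at most $\eta^{-p}$.

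This holds for forests, planar graphs and all proper minor-closed classes [13].

The objective tolerates a boundary that is small on average. The constraints need every agent to lie on the boundary only rarely. The next lemma provides both properties.

**Lemma 3.4.** Let Assumption 3.3 hold, let $\beta,\eta\in(0,1/2]$, and put $L=\lceil3(\Delta+1)/\beta\rceil$. There is a random partition $\Pi$ into connected blocks of size $(LV(L)/\eta)^{O(1)}$ such that $|\partial\Pi|\le\eta n$ always and $\mathbb P(j\in\partial\Pi)\le\beta$ for every $j$.

Set

$$\alpha=\frac\epsilon{130},\quad\nu=\frac{\xi\alpha}4,\quad\epsilon_0=\frac\nu{36\Gamma},\quad\beta=\frac{\min\{\omega,1\}\,\xi}{40\Gamma},\quad R'=\Big\lceil\frac1\beta\log\frac1{\epsilon_0}\Big\rceil,$$

and apply Lemma 3.4 with $\eta=\alpha\epsilon_0/V(R')$. For $\epsilon\le\xi\le c$, the blocks have size at most $b=(V(CR)/\epsilon)^{O(1)}$.

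**Proposition 3.5.** Fix $r_{\diamondsuit_i}\in\mathcal R_{\diamondsuit_i}$ and $\mu_i\ge0$. Let $w_i$ be $r_{f_i}+\mu_ir_{g_i}$, rounded toward zero to multiples of $\alpha$. Then

$$\mathbb E_\Pi\sum_i\big\langle r_{f_i}+\mu_ir_{g_i},\lambda_i^{\sigma(\Pi,w)}\big\rangle\ge n(F^\star-8\alpha)+\nu\sum_i\mu_i.\tag{4}$$

No bound on the multipliers is needed.

### 3.3 Algorithm design

Each agent first estimates $P_i$ by empirical frequencies from $O(\epsilon_0^{-2}\log n)$ draws. It sets $\mu_i^1=1$ and picks any $r_{\diamondsuit_i}^1\in\mathcal R_{\diamondsuit_i}$. The method then runs $T=\lceil C\nu^{-2}\log(n/\epsilon)\rceil$ iterations of three stages.

**Stage 1 (policy update).** The shared coins select a fresh partition $\Pi^t$. Each agent sends $\hat P_i$ and its rounded reward $w_i^t$ to a leader of its block. The leaders solve (3), which defines $\sigma^t=\sigma(\Pi^t,w^t)$.

**Stage 2 (policy evaluation).** The agents reset the system and run $\sigma^t$ until a shared random time, equal to $k$ with probability $(1-\gamma)\gamma^k$. Agent $i$ records its last pair $\hat x_i^t$, whose law is $\lambda_i^{\sigma^t}$.

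**Stage 3 (shadow reward and multiplier update).** With $\mathcal P$ the Euclidean projection and $\eta_\mu=\nu/8$,

$$r_{\diamondsuit_i}^{t+1}=\mathcal P_{\mathcal R_{\diamondsuit_i}}\big(r_{\diamondsuit_i}^t-T^{-1/2}\mathbb 1_{\hat x_i^t}\big),\qquad\mu_i^{t+1}=\mu_i^t\exp\Big(\eta_\mu\big(\nu/2-r_{g_i}^t(\hat x_i^t)\big)\Big).$$

The deployed policy $\hat\pi$ draws $t$ uniformly with the shared coins and then follows $\sigma^t$. The method never uses $\pi^0$.

## 4 Complexity analysis

Assumptions 2.1, 2.2 and 3.1 are in force throughout this section. The proofs are in Appendices C and D.

**Theorem 4.1 (Upper bound).** Let Assumption 3.3 hold and let $\epsilon\le\xi\le c$. The method of Section 3.3 is an $\epsilon$-accurate learner with

$$N\le\big(V(CR)/\epsilon\big)^C\log^2n.$$

Each agent uses $O(\xi^{-2}\epsilon^{-2}\log(n/\epsilon))$ local draws and system steps.

For the lower bounds, fix any $\gamma\in(0,1)$, $\omega>0$ and $\chi\in(2,2/\gamma)$, and let $X$ exceed a constant $X_0(\Delta)$. An agent that merely remembers its own action already has $M_{ii}=2$, so the coupling between different agents may be arbitrarily weak.

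**Theorem 4.2 (Communication lower bound).** Let $\xi\le c$ and $\epsilon\le\xi^C$. The class $\mathcal C$ contains a tree of depth at most $R$ on which every $\epsilon$-accurate learner has

$$N\ge V(cR)^c/R^C.$$

This holds even if the utilities are linear, if the dynamics, objective and a Slater policy are public, and if the learner may violate every constraint by $\epsilon$.

**Theorem 4.3 (Computational lower bound).** Assume the Exponential Time Hypothesis (ETH), and let $\gamma$ be rational. No algorithm, given a complete description of an instance on a binary tree, approximates $F^\star$ within $\epsilon/2$ in time

$$\mathrm{poly}(n)\cdot\exp\big((1/\epsilon)^{c/\xi}\big).$$

This holds for every fixed rational $\xi\le c$, and also along $\epsilon=\xi^C$.

**Proposition 4.4 (Averaged constraint).** Replace the constraints in (1) and in Assumption 2.2 by their average over the agents. Let $\mathcal G$ be connected, let Assumption 3.3 hold, and let $\epsilon\le\xi\le c$. Then $\epsilon^{-C}\operatorname{diam}(\mathcal G)\log^2n$ rounds suffice.

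**Corollary 4.5.**

(I) On trees of maximum degree $\Delta$, for $\xi\le c$ and $\epsilon\le\xi^C$, the optimal number of rounds is $(1/\epsilon)^{\Theta(1/\xi)}$, up to a factor $\log^2n$.

(II) A subgraph-closed class of bounded degree admits $\epsilon$-accurate learners with $\mathrm{poly}(1/\epsilon,\log n)$ rounds, uniformly over $\epsilon\le\xi\le c$, if and only if $V(r)$ is bounded by a polynomial in $r$.

### 4.1 Technical discussions

Both bounds come from one mechanism. An agent on a block boundary can be protected by moving it toward the Slater policy. This disturbs its neighbors, who then need protection too. A margin $\xi$ allows the amount of protection to fall only by a factor $1-\Theta(\xi)$ per hop, so the adjustment spreads over $\Theta(R)$ hops. Proposition 3.5 shows that this radius suffices. Lemma D.2 shows that within a smaller radius no agent can be given up.

That alone does not give hardness, since static local optimization on a tree is solved by dynamic programming. The second ingredient is the randomness of the transitions, which lets the constraints spot-check a long proof written in the agents' actions. With a sum-check proof, they can verify a claim about data spread over the whole tree. Finding a true claim requires moving much of that data through one edge.

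The hard trees have diameter and $\log n$ of order at most $R$, so Proposition 4.4 gives $\epsilon^{-O(1)}$ rounds on them. With $\epsilon=\xi^C$, individual constraints on binary trees need $\exp(\epsilon^{-\Omega(1)})$ rounds.

The results also separate centralized from distributed training. On trees, a learner that exchanges $\epsilon^{-O(1)}$ rounds of messages per system step needs $(1/\epsilon)^{\Omega(1/\xi)}$ steps when $\xi$ is small. With unlimited bandwidth, $\widetilde O(\xi^{-2}\epsilon^{-2})$ steps suffice. There is no conflict with [1], whose guarantee concerns stationarity.

## 5 Conclusion

For an averaged constraint, small separators make distributed learning cheap. For individual constraints, the cost is governed by the volume of balls of radius $\xi^{-1}\log(1/\epsilon)$, and adaptive communication cannot avoid it. The sharp constants in the exponent remain open, as do matching bounds when $\epsilon$ is comparable to $\xi$.

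# Supplementary Materials

## Limitations

The upper bound assumes concave Lipschitz utilities, nearest-neighbor transitions, local simulators and shared coins. It returns a mixture of block policies, and its safety guarantee concerns deployment rather than training. The lower bounds are worst-case over a subgraph-closed class. They apply directly to the broader utilities and transitions allowed in [1].

## A Related work

**Safe and networked MARL.** The distributed methods of [1, 4] converge to approximate stationary points. The method of [5] obtains stationarity and approximate feasibility for one aggregate constraint, with event-triggered messages. Global near-optimality is proved in [3] for an unconstrained, entropy-regularized problem. The difficulty identified in [6] comes from the nonconvexity of product policies, whereas our lower bounds allow arbitrary correlation. The sample cost of strict feasibility scales as $\xi^{-2}$ in [7, 8].

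**Distributed lower bounds.** Two-party simulation across a cut is standard [9], and [10] gives communication bounds for unconstrained distributed dynamic programming. Lemma D.3 is the sum-check argument of [19], applied to the low-degree extension of [20]. The new step is its realization by safety constraints on an arbitrary tree with constant local spaces.

**Partitions and online learning.** The closest structural result is due to Dvořák and Sereni [12]. They show that deleting each vertex of a tree with small probability can force exponentially large components, although deleting a small fraction of the vertices does not. This limits block methods but leaves other algorithms open. Lemma 3.4 is a growth-sensitive form of a theorem of Dvořák [11], and it groups weights by scale as in [14]. We also use exponential random radii [15], oscillation estimates of the kind in [3], the Fenchel game for general utilities [16], and exponential constraint potentials [17].

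## B Supplementary materials for Section 3

### B.1 Proof of Lemma 3.2

Let $\operatorname{osc}_jW$ be the largest change of $W$ when only $s_j$ changes. Replacing one factor at a time gives

$$|\mathbb E_{\otimes p_l}W-\mathbb E_{\otimes p_l'}W|\le\sum_l\operatorname{osc}_l(W)\,\mathrm{TV}(p_l,p_l').\tag{5}$$

Put $o_j=2\sum_i\|w_i\|_\infty K_{ij}$, so that $o_j=2\|w_j\|_\infty+\frac\gamma2\sum_lo_l\hat M_{lj}$.

Suppose $\operatorname{osc}_lW\le(1-\gamma)o_l$ for all $l\in B$. By (5), the bracket in (3), formed with $W$, obeys the same bounds for each fixed $a_B$. So does its maximum over $a_B$. Value iteration from zero therefore gives $\operatorname{osc}_jW_B\le(1-\gamma)o_j$.

For $j\in B\setminus\partial\Pi$, freezing the outside of $B$ does not change $\hat P_j$. By (5) again,

$$|PW_B-\hat P^BW_B|\le(1-\gamma)e_B,\qquad e_B:=\sum_{j\in B}o_j\big(\epsilon_0+\mathbb 1\{j\in\partial\Pi\}\big).$$

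For every policy, $\mathbb E_\rho W_B=\sum_k\gamma^k\,\mathbb E[W_B(s_B^k)-\gamma(PW_B)(x^k)]$. Apply (3) as an inequality for $\pi_B$ and as an equality for $\sigma=\sigma(\Pi,w)$. This gives

$$\sum_{i\in B}\langle w_i,\lambda_i^{\pi_B}\rangle-e_B\le\mathbb E_\rho W_B\le\sum_{i\in B}\langle w_i,\lambda_i^\sigma\rangle+e_B.$$

Summing over $B$ proves the lemma. ∎

### B.2 Proof of Lemma 3.4

**Step 1: weighted deletion.** Take positive vertex weights $w_i$ summing to one. Put $W=LV(L)$ and $\ell(i)=\lfloor\log_Ww_i\rfloor$.

Let $Y_1$ consist of the vertices $i$ within distance $L$ of some $j$ with $\ell(j)\ge\ell(i)+2$. Such an $i$ has $w_i\le w_j/W$, and each $j$ accounts for at most $V(L)$ of them. Thus $w(Y_1)\le1/L$.

Let $D(i)$ be the distance from $i$ to $\{j:\ell(j)>\ell(i)\}$. Choose $r\in\{1,\dots,L\}$ such that $Y_2=\{i:D(i)=r\}$ has weight at most $1/L$. We claim that

$$\psi(i)=\ell(i)+\mathbb 1\{D(i)<r\}$$

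is constant on each component of $\mathcal G-Y_1-Y_2$. Two adjacent surviving vertices $i,j$ have levels differing by at most one.

- If $\ell(i)=\ell(j)$, then $|D(i)-D(j)|\le1$ or both are infinite, and neither equals $r$. Hence $\psi(i)=\psi(j)$.
- If $\ell(j)=\ell(i)+1$, then $D(i)=1<r$. Also $D(j)\ge L\ge r$, because $i\notin Y_1$. Again $\psi(i)=\psi(j)$.

Weights in a component therefore differ by a factor at most $W^2$. Apply Assumption 3.3 to each component with fraction $1/(LW^2)$. This deletes further weight at most $1/L$ and leaves components of size at most $b_1=(LW^2)^p$.

The total deleted weight is at most $3/L$ for every weighting. By the minimax theorem, there is a random set $Y$ with $\mathbb P(j\in Y)\le3/L$ for all $j$, such that all components of $\mathcal G-Y$ have size at most $b_1$.

**Step 2: thinning.** Put $\eta'=\eta/(\Delta(\Delta+1)b_1)$. Take a fixed set $S$ of at most $\eta'n$ vertices that leaves components of size at most $\eta'^{-p}$. Let $Y'$ consist of the vertices of $Y$ that lie in $S$ or are adjacent to a component of $\mathcal G-Y$ meeting $S$. Then $|Y'|\le\Delta b_1|S|$.

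A component of $\mathcal G-Y'$ that meets $S$ is a component of $\mathcal G-Y$. Every other component lies inside a component of $\mathcal G-S$. Let $\Pi$ consist of these components and the singletons of $Y'$. Every vertex of $\partial\Pi$ lies in $Y'$ or next to it, which gives both boundary bounds. ∎

### B.3 Proof of Proposition 3.5

Let $Z=\{j:\mathbb P(j\in\partial\Pi)>\epsilon_0\}$, so that $|Z|\le\alpha n/V(R')$. Write $d_j=d(j,Z)$, possibly infinite.

Draw an integer $\varrho\in[0,R']$ with $\mathbb P(\varrho\ge k)=e^{-\beta k}$ for $0\le k\le R'$. Put $U=\{j:d_j\le\varrho\}$ and $\zeta_i=\mathbb P(i\in U)$. Then

$$\sum_i\zeta_i\le\alpha n,\qquad e^{-\beta d_i}\le\zeta_i+\epsilon_0.$$

An agent $j$ lies on the boundary of $\Pi'=\{U,U^c\}$ only if $\varrho\in\{d_j-1,d_j\}$. Hence

$$\mathbb P(j\in\partial\Pi')\le4\beta e^{-\beta d_j}+\epsilon_0,\qquad\mathbb P(j\in\partial\Pi)\le\beta e^{-\beta d_j}+\epsilon_0.$$

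Let $\pi^\star$ be optimal. Let $\pi^\alpha$ follow $\pi^0$ with probability $\alpha$ and $\pi^\star$ otherwise. Apply Lemma 3.2 to $\Pi'$, with comparator $\pi^0$ on $U$ and $\pi^\alpha$ on $U^c$. Then apply it to $\Pi$, with comparator $\sigma(\Pi',w)$ on every block. Taking expectations gives

$$\mathbb E\sum_i\langle w_i,\lambda_i^{\sigma(\Pi,w)}\rangle\ge\sum_i\big\langle w_i,\bar\zeta_i\lambda_i^{\pi^0}+(1-\bar\zeta_i)\lambda_i^{\pi^\star}\big\rangle-\sum_i(1+\mu_i)E_i,$$

where $\bar\zeta_i=\alpha+(1-\alpha)\zeta_i$ and $E_i=4\sum_jK_{ij}(4\epsilon_0+5\beta e^{-\beta d_j})$.

Since $\beta\le\omega$, we have $e^{-\beta d_j}\le e^{-\beta d_i}e^{\omega d(i,j)}$. Using (2) and $\bar\zeta_i\ge(\alpha+\zeta_i)/2$,

$$E_i\le4\Gamma(9\epsilon_0+5\beta\zeta_i)\le\nu+\xi\zeta_i/2\le\xi\bar\zeta_i-\nu.$$

Against the displayed mixture, $r_{f_i}$ earns at least $f_i(\lambda_i^{\pi^\star})-2\bar\zeta_i$, and $r_{g_i}$ earns at least $\xi\bar\zeta_i$. Undoing the rounding on both sides costs at most $2\alpha n$. The left side of (4) is therefore at least

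$$nF^\star-3\sum_i\bar\zeta_i-2\alpha n+\nu\sum_i\mu_i.$$

The bound $\sum_i\bar\zeta_i\le2\alpha n$ completes the proof. ∎

## C Proof of Theorem 4.1, Proposition 4.4 and Corollary 4.5

### C.1 Proof of Theorem 4.1

By Hoeffding's inequality, all kernel estimates are $\epsilon_0$-accurate with probability at least $0.99$. Condition on such estimates.

**Multipliers.** Put $\Phi_t=\sum_i\mu_i^t$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$, together with $4\eta_\mu=\nu/2$, gives

$$\Phi_{t+1}-\Phi_t\le\eta_\mu\sum_i\mu_i^t\big(\nu-r_{g_i}^t(\hat x_i^t)\big).$$

Applying (4) conditionally on the past yields

$$\mathbb E[\Phi_{t+1}-\Phi_t]\le\eta_\mu\Big(\mathbb E\sum_ir_{f_i}^t(\hat x_i^t)-n(F^\star-8\alpha)\Big).$$

Let $\bar r=(nT)^{-1}\sum_{t,i}r_{f_i}^t(\hat x_i^t)$. Summing over iterations, with $\Phi_1=n$ and $\Phi_t\ge0$, we obtain

$$\mathbb E\bar r\ge F^\star-8\alpha-\frac1{\eta_\mu T},\qquad\mathbb E\Phi_t\le2nT\quad(t\le T+1).\tag{6}$$

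By Markov's inequality and a union bound, with probability at least $1-\alpha$ all multipliers stay below $\bar\Phi=4nT^2/\alpha$. On this event, taking the logarithm of $\mu_i^{T+1}$ shows that every agent has

$$\frac1T\sum_tr_{g_i}^t(\hat x_i^t)\ge\frac\nu2-\frac{\log\bar\Phi}{\eta_\mu T}\ge\frac{3\nu}8.$$

**Utilities.** Let $\hat\lambda_i$ be the empirical law of $\hat x_i^1,\dots,\hat x_i^T$. Online gradient descent with step $T^{-1/2}$, unit gradients and a domain of diameter $D$ has regret at most $(D^2+1)\sqrt T/2$ [18]. Here $D^2\le4X$, so

$$\diamondsuit_i(\hat\lambda_i)\ge\frac1T\sum_tr_{\diamondsuit_i}^t(\hat x_i^t)-\frac\nu8.$$

By Azuma's inequality, with probability at least $1-\alpha$ we have $\|\hat\lambda_i-\lambda_i^{\hat\pi}\|_1\le\nu/8$ for all $i$. The utilities are $1$-Lipschitz in $\ell_1$. Hence, on an event $\mathcal E$ of probability at least $1-2\alpha$,

$$g_i(\lambda_i^{\hat\pi})\ge\nu/8\ \text{ for all } i,\qquad F(\hat\pi)\ge\bar r-\nu/4.$$

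On $\mathcal E$ the policy is feasible, so its optimality gap is nonnegative. By (6) and $|F^\star-\bar r|\le2$,

$$\mathbb E\big[(F^\star-F(\hat\pi))\mathbb 1_{\mathcal E}\big]\le8\alpha+\nu/8+\nu/4+4\alpha\le\epsilon/10.$$

Thus the probability that $\mathcal E$ holds and the gap exceeds $\epsilon$ is at most $0.1$.

**Rounds.** With probability at least $0.99$, the episodes have total length at most $100T/(1-\gamma)$. On $\mathcal E$, each agent's message in Stage 1 has $O(\log(n/\epsilon))$ bits. Forwarding along spanning trees of the blocks takes $O(b^2\log(n/\epsilon))$ rounds per iteration and $O(b^2)$ rounds per system step.

Abort if these bounds are exceeded. The total is then $O(b^2T\log(n/\epsilon))$ rounds, and the failure probability is at most $0.12+2\alpha<1/3$. ∎

### C.2 Proof of Proposition 4.4

Let $r=\lceil\omega^{-1}\log(1/\epsilon_0)\rceil$, so that $V(r)\le\Delta^{r+1}=\epsilon^{-O(1)}$. Assumption 3.3 gives a fixed partition with $|\partial\Pi|\le\epsilon_0n/V(r)$ and connected blocks of size $\epsilon^{-O(1)}$.

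At most $\epsilon_0n$ agents lie within distance $r$ of $\partial\Pi$. So (2) gives $\sum_i\sum_{j\in\partial\Pi}K_{ij}\le2\Gamma\epsilon_0n$. With a common multiplier $\mu$, the error in Lemma 3.2 is at most $(1+\mu)\nu n$. Comparing with $\pi^\alpha$ on every block yields (4).

Update $\mu$ with the average of the values $r_{g_i}^t(\hat x_i^t)$, each rounded up to a multiple of $\nu/8$. Computing this average takes $O(\operatorname{diam}(\mathcal G)\log(n/\epsilon))$ rounds. Rounding up preserves the drift inequality of Appendix C.1 and uses at most the remaining slack $\nu/8$. The rest of that proof applies to the averaged constraint. ∎

### C.3 Proof of Corollary 4.5

For trees, $V(r)=e^{\Theta(r)}$ and $e^R=(1/\epsilon)^{1/\xi}$. Theorems 4.1 and 4.2 give (I).

For (II), suppose $V$ is polynomial. Grow a ball until its next layer has at most $\eta$ times as many vertices as the ball. Delete that layer, set the ball aside, and repeat in the remaining graph. The stopping radius satisfies $(1+\eta)^r\le V(r)$, so $r=O(\eta^{-2})$. This proves Assumption 3.3, and Theorem 4.1 applies.

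Conversely, take $\epsilon=\xi^C$ in Theorem 4.2. Then $1/\epsilon\le R^C$ and $\log n=O(R)$. A polynomial learner forces $V(cR)\le R^{O(1)}$ for all large $R$. ∎

## D Proof of Theorems 4.2 and 4.3

Fix a rational $\varsigma\in(0,1]$ with $2+2\varsigma\Delta e^\omega\le\chi$, and put $c_0=\gamma\varsigma/4$. Let $\mathcal G$ be a rooted tree with $n$ vertices and depth at most $c_0R$. For a large absolute constant $a$, set

$$Q=\lceil R^a\rceil,\qquad A=3Q(\Delta+1)(R+1).$$

Let $m$ be the largest integer with $A^{m+3}<n$. Since $A=R^{O(1)}$,

$$R^m\ge n^{\Omega(1)}/R^4.\tag{7}$$

We assume $m\ge1$, since otherwise the bound of Theorem 4.2 is trivial.

### D.1 Simulating a proof system by safety constraints

Call two vertices *incomparable* if neither is an ancestor of the other.

**Lemma D.1.** There is a map $\iota$ from the complete $3Q$-ary tree of depth $m+3$ into $\mathcal G$ that sends the children of each node $u$ to pairwise incomparable proper descendants of $\iota(u)$. In particular, $m\le R$.

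*Proof.* Say that every vertex has rank $0$, and that a vertex has rank $j+1$ if it has $3Q$ pairwise incomparable proper descendants of rank $j$. A vertex may have several ranks, and each rank passes to its ancestors. It suffices to show that a vertex without rank $j$ has a subtree of size at most $A^j$.

This is vacuous for $j=0$. Suppose $v$ lacks rank $j+1$, and let $S$ be the set of rank-$j$ vertices in its subtree. If $S$ is empty, induction applies. Otherwise $S$ is a tree rooted at $v$ with fewer than $3Q$ leaves, so $|S|\le3Q(R+1)$. The other vertices form at most $\Delta|S|$ subtrees of size at most $A^j$. The total is at most $A^{j+1}$. ∎

A *tree game* is played on a rooted tree of depth at most $m+1$, with at most $Q$ children per node. Each node $u$ owns bit strings $z_u,r_u,y_u$ and a *test*. The test is a Boolean circuit of fan-in two that reads the strings of $u$ and its children. The bits and gates of a node number at most $Q$ in total.

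Some bits of $z$ have prescribed values. A prover chooses the rest of $z$, sees a uniformly random $r$, and then chooses $y$. We identify the game tree with a top subtree of the domain of $\iota$.

**Lemma D.2.** Every tree game yields an instance of (1) on $\mathcal G$ with linear utilities and local spaces of size at most $X_0(\Delta)$. It satisfies Assumptions 2.1, 2.2 and 3.1, and has the following properties.

(I) The prescribed values at node $u$ affect only the functions $g_i$ of agents below $\iota(u)$.

(II) If the prover can pass all tests for every $r$, then $F^\star=0$, attained by a deterministic stationary policy.

(III) Any policy with $F\ge-\epsilon$ and $g_i\ge-\epsilon$ for all $i$ defines random strings $(z,r,y)$ on which each test fails with probability at most $\delta=R^{O(1)}\sqrt\epsilon$. Here $z$ obeys the prescriptions, $r$ is uniform and independent of $z$, and $y_u$ is read from the time-1 actions below $\iota(u)$.

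*Proof.*

**Layout.** For a non-leaf node $u$ in the domain of $\iota$, let $T_u$ be the union of the paths from $\iota(u)$ to the images of its children. It has between $3Q$ and $3QR$ edges. By incomparability, each agent lies in at most two of these trees.

The *scope* of a game node $u$ is the union of the trees $T_w$, where $w$ is $u$, a child of $u$, or a non-leaf grandchild of $u$. It is connected and has $R^{O(1)}$ agents. Each agent lies in at most six scopes.

A game node $u$ has at least $2Q$ children $w$ outside the game. Call their trees $T_w$ the *cells* of $u$, with *heads* $\iota(w)$. All cells are disjoint. Append to $y_u$ one variable for the value of each gate. Give each variable of $u$, and each gate of $u$, its own cell.

Within scope $u$, give the variables of $u$ and its children distinct names in $\{0,1\}^\ell$, where $\ell=\lceil\log_2(Q^2+Q)\rceil$. Such a variable has an *original* in its own cell, and a *copy* in the cell of each gate of $u$ that involves it.

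For each original and copy, fix a walk with positions $0,\dots,\ell$ along an Euler tour of its cell, starting at the head. A cell carries at most three walks over all scopes.

**Actions and states.** An action is either `quit` or a record containing:

- one main bit;
- two *bus bits* for each scope containing the agent;
- one *slot*, with a value in $\{0,1,\bot\}$, for each walk position at the agent.

Every agent begins in `start`. Quitting there leads to the absorbing state `idle`. There is a second absorbing state, `alarm`. All other states record the last action, a fresh fair coin, and whether the time is $1$ or at least $2$.

**Rules.** Each agent checks the following rules wherever they concern it.

- *Time 0.* No neighbor quits.
- *Time 1.* In a variable's cell, slot $0$ of each walk holds the variable's value. This is the head's time-0 main bit for a $z$-variable, its current coin for an $r$-variable, and its current main bit for a $y$-variable. In a gate's cell, the slots $0$ hold bits consistent with the gate, and the output gate has value $1$.
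- *Times 2 and later.* The bus bits of scope $u$ agree across every edge of the scope, and the first equals the current coin of $\iota(u)$. On each walk of that scope, if the first bus bit equals the $j$-th letter of the variable's name, then slot $j$ holds the previous content of slot $j-1$. If slot $\ell$ holds a bit, it equals the second bus bit.

These rules read only $x_{\mathcal N_i^1}$. Consider an agent that is not absorbed and is not quitting at time 0. It *objects* if one of its rules fails or refers to missing data. An objecting agent moves to `alarm` with probability $\varsigma$, and otherwise makes its normal transition.

Thus $M_{ii}\le2$ and $M_{ij}\le2\varsigma$ for neighbors, which gives Assumption 3.1.

**Utilities.** Let `wrong` be the set of pairs in which the head of a prescribed variable is in `start` and plays the opposite main bit. Define

$$f_i(\lambda)=-\lambda(\texttt{idle}),\qquad g_i(\lambda)=\frac\xi\gamma\lambda(\texttt{idle})-\lambda(\texttt{alarm})-\lambda(\texttt{wrong}).$$

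For $\xi\le\gamma$, Assumption 2.1 holds. If everyone quits, then $g_i=\xi$, which gives Assumption 2.2. Property (I) is immediate.

**Proof of (II).** Let no agent quit. Follow the winning strategy, with correct gate values and copies. Forward slots as required, and write $\bot$ in every unconstrained slot.

In each scope, bits reach slot $\ell$ only at time $\ell+1$, and only for the variable whose name the coins have spelled. These bits agree, so the second bus bit can be set to their value. No agent ever objects, and $f_i=g_i=0$. The actions are functions of the current global state. Since $F\le0$ for every policy, this one is optimal.

**Proof of (III).** Let $p_i$ be the probability that agent $i$ quits at time 0, so that $\lambda_i(\texttt{idle})=\gamma p_i$. Put $b_i=\xi p_i+\epsilon$. The constraint $g_i\ge-\epsilon$ gives, for every $k\ge0$,

$$\gamma^{k+1}\varsigma\,\mathbb P(i\text{ objects by time }k)+(1-\gamma)\,\mathbb P(x_i^0\in\texttt{wrong})\le b_i.\tag{8}$$

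If a neighbor $j$ quits and $i$ does not, then $i$ objects at time 0. Hence $p_j\le p_i+b_i/(\gamma\varsigma)$, that is,

$$b_j\le\Big(1+\frac\xi{\gamma\varsigma}\Big)b_i.$$

Since $F\ge-\epsilon$, some agent has $p_i\le\epsilon/\gamma$, and so $b_i\le2\epsilon$. The diameter is at most $2c_0R$. Therefore every agent has

$$b_i\le2\epsilon\,e^{\xi R/2}=2\sqrt\epsilon.$$

Call an agent *faulty* if it quits at time 0, plays a wrong bit, or objects by time $\ell+1$. Since $\ell=O(\log R)$ and $1/\xi\le R$, the last bound and (8) show that each agent is faulty with probability $R^{O(1)}\sqrt\epsilon$.

Draw all coins in advance, including those that absorbed agents never display. Define $(z,r,y)$ as in the time-1 rule, using prescribed values where they exist and $0$ for missing main bits. Then $r$ is uniform and independent of $z$.

Condition on a history through the time-1 actions in which test $u$ fails. If no agent of its scope is yet faulty, the originals equal $(z,r,y)$ and the copies satisfy all gates. So some copy differs from its original.

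With probability $2^{-\ell}$, the next $\ell$ coins of $\iota(u)$ spell that variable's name. The rules then carry both values to slot $\ell$ and require both to equal the same bus bit. So some agent of the scope is faulty. Consequently,

$$\mathbb P(\text{test }u\text{ fails})\le2^\ell\sum_{i\in\text{scope}(u)}\mathbb P(i\text{ is faulty})=R^{O(1)}\sqrt\epsilon.\qquad∎$$

When $\epsilon\le\xi^C$, we have $R\le\epsilon^{-1/C}\log(1/\epsilon)$. Taking $C$ large and $c$ small therefore makes $R^2\delta$ smaller than any given constant.

### D.2 Reading a table by sum-check

Let $h\in[2R,4R)$ be a power of two. Let $\mathbb F$ be the field of size $h^2$, and fix $\mathbb H\subset\mathbb F$ of size $h$. Consider the tree whose depth-$k$ nodes are the words in $\mathbb F^k$, for $0\le k\le m$. Its leaves hold a table $z:\mathbb F^m\to\mathbb F$.

An *opening* assigns to every node $u$ a query $q(u)\in\mathbb H^m$ and a value $\mathrm{val}(u)\in\mathbb F$. A leaf passes if $\mathrm{val}(u)=z(u)$. A node of depth $k<m$ passes if:

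- all its children have query $q(u)$;
- the map $x\mapsto\mathrm{val}(ux)$ is a polynomial of degree less than $h$;
- this polynomial equals $\mathrm{val}(u)$ at $x=q(u)_{k+1}$.

These tests have circuits of size $R^{O(1)}$, with an absolute exponent. The *defect* of an opening is the probability that a uniform root-to-leaf path contains a failing node.

**Lemma D.3.** For any table $z$ and root query $q$, all openings with defect below $1/4$ have the same root value. Denote it by $\mathrm{dec}_z(q)$, and set $\mathrm{dec}_z(q)=0$ if there is no such opening.

Moreover, every $D:\mathbb H^m\to\mathbb F$ has an *encoding* $z$ with $\mathrm{dec}_z=D$, for which every query has an opening of defect zero.

*Proof.* Given two openings, call a node *disputed* if their queries agree there and their values differ. If a disputed internal node passes in both, the two polynomials are distinct. So at least a $1-1/h$ fraction of its children are disputed. A disputed leaf fails in one of the openings.

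If the root is disputed, the two defects therefore sum to at least $(1-1/h)^m\ge1/2$. This proves the first claim.

For the second, let $z$ be the polynomial of degree less than $h$ in each variable that interpolates $D$. For $u\in\mathbb F^k$, take $q(u)=q$ and $\mathrm{val}(u)=z(u,q_{k+1},\dots,q_m)$. Every node passes, and the root value is $D(q)$. ∎

If each test fails with probability at most $\delta$, the expected defect is at most $(m+1)\delta$. Hence

$$\mathbb P(\text{defect}\ge1/4)\le4(m+1)\delta.\tag{9}$$

### D.3 Proof of Theorem 4.2

We use the set-disjointness bound [21]: two parties need $\Omega(M)$ bits to decide whether their subsets of an $M$-element set intersect, even with public coins and error probability $1/3$.

Let $\mathcal G$ be a breadth-first tree of a largest ball of radius $c_0R$ in the class. Then $\mathcal G\in\mathcal C$ and $n=V(c_0R)$.

Alice and Bob hold $D_1,D_2:\mathbb H^m\to\{0,1\}$. Form a game whose root has two children $u_1,u_2$. Below $u_j$, place the tree of Appendix D.2, with its table prescribed to be the encoding of $D_j$. The string $y$ contains the two openings. The root tests that their root queries agree and that both root values equal $1$. Apply Lemma D.2.

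Suppose the sets intersect. Then the prover can win, so $F^\star=0$. With probability at least $2/3$, the learned policy meets the hypothesis of (III). By (9), an episode of such a policy passes the root test and has both defects below $1/4$ with probability at least $0.9$. Lemma D.3 then gives $D_1(q)=D_2(q)=1$ for $q=q(u_1)$.

Alice simulates the subtree of $\mathcal G$ rooted at $\iota(u_1)$, and Bob simulates the rest. By (I), each knows the utilities of the agents on their own side. Exactly one edge joins the two sides.

In each round they exchange the messages on this edge, the state-action pairs of its endpoints, and whether their agents unanimously request a step or reset. This costs $O(1)$ bits and lets each side sample its own transitions.

They simulate training and the actions at times 0 and 1 of one deployed episode. Alice sends $q(u_1)$, and they check it against both inputs. They never accept disjoint sets, and they accept intersecting sets with probability at least $0.6$. Two repetitions therefore solve disjointness with $O(N+m\log h)$ bits.

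Thus $N=\Omega(h^m)$, and (7) completes the proof. ∎

### D.4 Proof of Theorem 4.3

The PCP theorem [22] gives a constant $\alpha_0>0$ and a polynomial-time map between 3-CNF formulas. It preserves satisfiability, and maps unsatisfiable formulas to formulas in which every assignment violates at least an $\alpha_0$ fraction of the clauses. ETH [23] implies that 3-SAT on $v$ variables has no $2^{o(v)}$-time algorithm.

Start from a formula of size $s$ and apply this map. Choose $\epsilon$, or the pair $(\xi,\epsilon)$, so that $R=\Theta(\log s)$. Let $\mathcal G$ be the complete binary tree of depth $\lfloor c_0R\rfloor$. By (7), a large enough constant in $R$ makes $h^m$ exceed the numbers of variables and clauses.

Index the variables by $\mathbb H^m$. Repeat the clauses cyclically to form a list indexed by $\mathbb H^m$. In the unsatisfiable case, every assignment violates at least an $\alpha_0/2$ fraction of this list.

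A clause is described by $3m+3$ field elements, namely three variable indices and three signs. On the tree of Appendix D.2, prescribe the encodings of these $3m+3$ coordinate tables. Let the prover choose one more table $z'$. The root draws a uniform $r\in\mathbb H^m$.

The string $y$ contains one opening of each prescribed table and three openings of $z'$. Besides the opening tests, the root checks that:

- the prescribed tables are queried at $r$;
- $z'$ is queried at the three variables of the returned clause;
- the returned values satisfy the clause, with nonzero values read as true.

If the formula is satisfiable, the prover encodes a satisfying assignment and always wins. Lemma D.2 gives $F^\star=0$.

Conversely, suppose $F^\star\ge-\epsilon$. By (III) and (9), with probability $1-O(R^2\delta)>1-\alpha_0/2$, the root passes and all defects are below $1/4$. On that event, the assignment $\mathrm{dec}_{z'}$ satisfies clause $r$. Since $r$ is uniform and independent of $z'$, some assignment satisfies more than a $1-\alpha_0/2$ fraction of the list. So the formula is satisfiable.

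An approximation of $F^\star$ within $\epsilon/2$ therefore decides satisfiability. The instance has $n=\mathrm{poly}(s)$ agents and is built in polynomial time. For small $c$, we have $(1/\epsilon)^{c/\xi}=e^{cR}\le s^{1/4}$. After removing repeated clauses from the original formula, $s=\widetilde O(v^3)$. The stated running time would thus be $2^{o(v)}$, contradicting ETH. ∎
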